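\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{asm}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
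\numberwithin{equation}{section}

\title[How Much Memory Do Linear Trading Rules Need?]{How Much Memory Do Linear Trading Rules Need under Small Transient Price Impact?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how far the asymptotically optimal policy of Ekren and Muhle-Karbe for small temporary and transient price impact can be simplified. With $n$ risky assets, that policy monitors $n$ price distortions besides the portfolio. We compare its leading-order loss with that of linear rules with $m<n$ auxiliary state variables, for a constant covariance matrix, an It\^o target portfolio, and an undistorted start at the frictionless optimum. For $m=n-1$, a loss ratio of at most $(1+\sqrt5)/2$ can always be achieved. For $m\le n-2$, no constant ratio can. The worst-case ratio then grows like $\frac{n-1-m}{2(n-1)}\sqrt\kappa$, where $\kappa$ measures transient impact relative to risk. For $m=0$ and $n\ge2$, it is exactly $(1+\sqrt{1+\kappa})/2$, and a closed-form tracking rule guarantees this value.
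\end{abstract}

\maketitle

\section{Introduction}

A common way to manage trading costs is to compute a target portfolio and move toward it gradually. A rule of this kind has almost no memory. The only thing it retains from past trades is the current position.

When price impact is temporary and linear, as in \cite{AC}, nothing more is needed \citep{GP13,BSV}. For small costs, it is even enough to track the frictionless Merton portfolio at an explicit speed \citep{MMS}. Matters change when impact decays gradually, as in \cite{OW}. \cite{GP16} combine the two frictions and find that the optimal trading rate also depends on the distortion left in each price by earlier trades. \cite{EM} show that this dependence persists when both frictions are small. Their asymptotically optimal policy for $n$ assets is a linear feedback in $n$ positions and $n$ distortions, and they compute its leading-order loss.

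Distortions are not quoted in the market, so the trader has to reconstruct them from her own order history. It is therefore natural to try to improve on this policy by finding one with fewer state variables and a comparable loss. One might retune the tracking speed and drop the distortions, or keep only a few summary statistics of them. The expansion of \cite{EM} does not say what this would cost.

Later work has treated richer impact models and other simplifications. \cite{ANT} solve the portfolio problem for general cross-impact kernels. \cite{Sm} studies the optimal filter for one asset and, for exponential decay, writes it as a combination of two moving averages. \cite{Hey} quantify the cost of trading with wrong impact parameters. \cite{NV} show that an exponential filter achieves the optimal convergence rate in a regularized execution problem. The asymptotic lower bounds of \cite{CRT} apply to tracking strategies with unrestricted memory. In control theory, the analogous topic is controller reduction \citep{AL}, where performance guarantees are available if the discarded part of the controller is small \citep{Ren}. We know of no earlier lower bound for trading rules with a limited number of states in the model of \cite{GP16}.

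This paper provides such a bound, together with rules that match it. We take a constant covariance matrix and an It\^o target, and start at the frictionless optimum without distortion. We consider all \emph{linear rules} with $m$ auxiliary states. Such a rule may use time and the exogenous factors in any way, but it is linear, with deterministic coefficients, in the positions and the auxiliary states. Let $\kappa$ bound the ratio of transient impact to risk, see \eqref{eq:kappa}. We compare the best loss within the class with the unrestricted minimum, in the limit of small frictions. There are three findings.

First, with two or more assets and no auxiliary state, the worst-case loss ratio is exactly
\[
\frac{1+\sqrt{1+\kappa}}{2}.
\]
A closed-form tracking speed guarantees this ratio in every market. Its growth in $\kappa$ is a multi-asset effect: with one asset, a suitable constant speed is always within a factor $5/4$ of the optimum.

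Second, each further state removes only a fraction $1/(n-1)$ of this growth. For $m\le n-2$, the worst-case ratio is asymptotic to $\frac{n-1-m}{2(n-1)}\sqrt\kappa$ as $\kappa\to\infty$.

Third, $n-1$ auxiliary states always achieve the ratio $(1+\sqrt5)/2$. Thus, if one insists on a loss within a constant factor of the optimum in all markets, then exactly one of the $2n$ state variables of \cite{EM} can be saved.

The lower bound comes from a market in which a single basket has very little transient impact. A move of the target along this basket has to be absorbed on $n$ different time scales, and each scale occupies one state variable. The other $n-1$ directions should be traded slowly, but only $m$ states are left for them. To make this precise, we use the classical fact that the number of states bounds the rank of the Hankel operator of a linear system, compare \cite{Gl}. Here the rank has to be counted across separated scales, for rules that need not be stationary. The sharp upper bound for $m=0$ rests on a duality argument that does not require any of the matrices to commute.

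Section~\ref{sec:model} sets up the model, and Section~\ref{sec:main} states the results. Section~\ref{sec:outline} reduces the upper bounds to a deterministic problem and collects some estimates. The lower bound is proved in Section~\ref{sec:lower} and the upper bounds in Section~\ref{sec:upper}. Appendix~\ref{sec:app} contains the routine stochastic estimates.

\subsection*{Notation}
Symmetric matrices are compared in the positive semidefinite order. For a vector or matrix $x$ and $Q\ge0$, we set $|x|_Q^2=\Tr(x^\top Qx)$. For functions on $\R_+$, we set $\langle g,h\rangle_Q=\int_0^\infty g^\top Qh\,dt$, with seminorm $\|\cdot\|_Q$. The subscript is dropped if $Q=I$. The space $H^1$ consists of the $\R^n$-valued functions on $\R_+$ with $h,\dot h\in L^2$. The letter $c$ stands for a constant whose value is unimportant.

\section{Model}\label{sec:model}

\subsection{Financial Market}
We use the setting of \cite{EM} with a constant covariance matrix. There is a safe asset with price one. The prices $S$ of the $n$ risky assets are components of a diffusion $Y$ with deterministic initial value, and
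\[
dS_t=\mu(Y_t)\,dt+\sigma\,dW_t,\qquad \Sigma=\sigma\sigma^\top .
\]
The investor has risk aversion $\gamma>0$ and discount rate $\rho>0$. Without frictions, she holds the Merton portfolio $\cM_t=(\gamma\Sigma)^{-1}\mu(Y_t)$ and obtains the value $V^0=\frac\gamma2\E\int_0^\infty e^{-\rho t}|\cM_t|_\Sigma^2\,dt$.

\begin{asm}\label{asm}
The matrix $\Sigma$ is constant and positive definite. The Merton portfolio is an It\^o process whose drift $b^\cM$ and infinitesimal covariance $c^\cM$ satisfy
\[
\E\int_0^\infty e^{-\rho t}\big(|b^\cM_t|^2+\Tr c^\cM_t\big)dt<\infty,
\qquad
\bar c:=\E\int_0^\infty e^{-\rho t}c^\cM_t\,dt\neq0 .
\]
\end{asm}

This covers, for example, expected returns that are linear in an Ornstein--Uhlenbeck factor.

\subsection{Trading with Small Frictions}
Fix symmetric positive definite matrices $\Lambda$ and $C$, a resilience $R>0$, and a small parameter $\e>0$. Positions $H$ and distortions $D$ evolve as
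\[
H_t=\cM_0+\int_0^t\dot H_u\,du,\qquad \dot D_t=-\e^{-1}RD_t+\e C\dot H_t,\quad D_0=0 .
\]
A progressively measurable rate $\dot H$ is \emph{admissible} if $\E\int_0^\infty e^{-\rho t}|\dot H_t|^2dt<\infty$. Its performance is
\[
\cJ^\e(\dot H)=\E\int_0^\infty e^{-\rho t}\Big(H_t^\top\big(\mu(Y_t)+\dot D_t\big)-\frac\gamma2|H_t|_\Sigma^2-\frac{\e^2}{2}|\dot H_t|_\Lambda^2\Big)dt,
\]
and $V^\e$ is the supremum over all admissible rates. This is the critical scaling of \cite{EM}. The product of impact and resilience does not depend on $\e$. We say that the market has \emph{impact strength at most} $\kappa>0$ if
\begin{equation}\label{eq:kappa}
2RC\le\kappa\,\gamma\Sigma .
\end{equation}

\subsection{Linear Rules}

\begin{dfn}\label{dfn:rule}
An admissible strategy is a \emph{linear rule with $m$ auxiliary states} if there is an $\R^m$-valued process $Z$ such that $\zeta=(H,Z)$ solves
\begin{equation}\label{eq:rule}
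\dot\zeta_t=-N(t)\zeta_t+\beta(t,Y_t),\qquad \zeta_0=(\cM_0,0).
\end{equation}
Here, $N$ is a deterministic, measurable, locally bounded matrix function, and $\beta$ is measurable with $t\mapsto\E|\beta(t,Y_t)|^2$ locally integrable. We write $V^\e_m$ for the supremum of $\cJ^\e$ over these rules.
\end{dfn}

Both $N$ and $\beta$ may depend on $\e$ and on all model parameters. The case $m=0$ includes every rule that trades toward an aim portfolio depending on $(t,Y_t)$, at a deterministic matrix-valued speed. Auxiliary states can be moving averages of past trades or of functions of the factors. The policy of \citet[Theorem 3.9]{EM} is a linear rule with $m=n$ and $Z=D$.

The quantity we study is the worst-case loss ratio
\[
\cR_{n,m}(\kappa):=\sup\ \limsup_{\e\to0}\frac{V^0-V^\e_m}{V^0-V^\e},
\]
where the supremum runs over all models with $n$ risky assets that satisfy Assumption~\ref{asm} and \eqref{eq:kappa}.

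\section{Main Results}\label{sec:main}

Throughout, we set $s:=\sqrt{1+\kappa}$. For $n\ge2$ and $0\le m\le n-1$, we also set
\[
\Theta=\Theta_{n,m}(\kappa):=1+\Big(1-\frac{m}{n-1}\Big)\frac{s-1}{2}.
\]

\subsection{The Lower Bound}

\begin{example}\label{ex}
Let $n\ge2$, $\gamma=R=1$, $\Sigma=I$ and $\rho>0$, and fix $k\ge2$ and $\delta>0$. Put $w=(k^{1/2},k,\dots,k^{n/2})^\top$, and let the columns of $F\in\R^{n\times(n-1)}$ form an orthonormal basis of $w^\perp$. Define
\[
\Lambda=\diag(k^{-2},k^{-4},\dots,k^{-2n}),\qquad C=\frac\kappa2\Big(FF^\top+\frac{ww^\top}{|w|^4}\Big).
\]
For independent $n$-dimensional Brownian motions $W$ and $W'$, let $Y=(S,\cM)$ with
\[
\cM_t=\varsigma W_t,\qquad \varsigma=(\delta w,F)\in\R^{n\times n},\qquad S_t=\int_0^t\cM_u\,du+W'_t .
\]
Assumption~\ref{asm} and \eqref{eq:kappa} hold in this market.
\end{example}

\begin{thm}\label{thm:lower}
Let $n\ge2$, $0\le m\le n-2$, $\kappa>0$ and $\Theta'<\Theta_{n,m}(\kappa)$. If first $\delta$ is chosen small enough and then $k$ large enough, the market of Example~\ref{ex} satisfies
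\[
\liminf_{\e\to0}\frac{V^0-V^\e_m}{V^0-V^\e}\ge\Theta'.
\]
\end{thm}

\begin{proof} See Section~\ref{sec:lower}. \end{proof}

The assets in this example are uncorrelated and have no temporary cross-impact. Their temporary costs differ widely, and transient impact is the same in all directions orthogonal to the basket $w$. For small $\delta$, the basket contributes almost nothing to the optimal loss. A rule that does not reserve $n$ states for it, however, incurs a very large loss.

\subsection{Matching Trading Rules}

For $\Gamma>0$, let $(\Lambda^{-1}\Gamma)^{1/2}=\Lambda^{-1/2}(\Lambda^{-1/2}\Gamma\Lambda^{-1/2})^{1/2}\Lambda^{1/2}$. We say that a family of strategies $\dot H^\e$ \emph{achieves the ratio} $\lambda$ if
\[
\limsup_{\e\to0}\frac{V^0-\cJ^\e(\dot H^\e)}{V^0-V^\e}\le\lambda .
\]

\begin{thm}\label{thm:upper}
Suppose that Assumption~\ref{asm} and \eqref{eq:kappa} hold.
\begin{enumerate}
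\item[(i)] The tracking rule
\begin{equation}\label{eq:track}
\dot H^\e_t=-\frac1\e\Big(\Lambda^{-1}\Big(\gamma\Sigma+\frac{2R}{1+s}\,C\Big)\Big)^{1/2}(H^\e_t-\cM_t)
\end{equation}
achieves the ratio $(1+s)/2$.
\item[(ii)] For $n\ge2$ and $0\le m\le n-1$, there are linear rules with $m$ auxiliary states that achieve the ratio $\Theta\,(1+21\,\Theta^{-1/3})^2$.
\item[(iii)] There are linear rules with $n-1$ auxiliary states that achieve the ratio $(1+\sqrt5)/2$.
\end{enumerate}
\end{thm}

\begin{proof} See Section~\ref{sec:upper}. \end{proof}

All these rules have constant coefficients. In (i) and (iii), the coefficients do not depend on the dynamics of the target. The speed in \eqref{eq:track} is that of \cite{MMS} with an increased risk penalty. The two theorems together give the following.

\begin{cor}\label{cor}
Let $n\ge2$. Then $\cR_{n,0}(\kappa)=(1+\sqrt{1+\kappa})/2$ for all $\kappa>0$. For $0\le m\le n-2$,
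\[
\Theta\le\cR_{n,m}(\kappa)\le\Theta\,(1+21\,\Theta^{-1/3})^2,
\quad\text{so that}\quad
\lim_{\kappa\to\infty}\frac{\cR_{n,m}(\kappa)}{\sqrt\kappa}=\frac{n-1-m}{2(n-1)} .
\]
Moreover, $\sup_\kappa\cR_{n,m}(\kappa)<\infty$ if and only if $m\ge n-1$.
\end{cor}

We do not claim that the constant in Theorem~\ref{thm:upper}(iii) is optimal. The lower bound concerns the rules of Definition~\ref{dfn:rule}. It does not cover feedback that is nonlinear in $(H,Z)$, or random matrices $N$.

\subsection{One Risky Asset}

For $n=1$, the formulas of \citet[Section 3.5]{EM} give $V^0-V^\e=\frac\e2\bar cA_2+o(\e)$ with
\begin{equation}\label{eq:scalar}
RA_2=\sqrt{\gamma\Sigma}\,\sqrt{\big(\sqrt{\gamma\Sigma}+R\sqrt\Lambda\big)^2+2RC}-\gamma\Sigma .
\end{equation}
In this case, little is lost by ignoring the distortion, however strong the impact is.

\begin{prop}\label{prop:1d}
Let $n=1$ and suppose that Assumption~\ref{asm} holds. Then the rule $\dot H^\e=-\frac{2\gamma\Sigma}{\e A_2}(H^\e-\cM)$ achieves the ratio $5/4$. Rules $\dot H^\e=-\e^{-1}K(H^\e-\cM)$ with a market-dependent constant $K>0$ cannot guarantee a smaller ratio in all markets.
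\end{prop}

\begin{proof} See Appendix~\ref{sec:app}. \end{proof}

\section{Outline of the Proofs and Initial Estimates}\label{sec:outline}

\subsection{Outline}
At leading order, the loss of a rule with constant coefficients is the cost of its response to a single move of the target. The upper bounds therefore become inequalities between quadratic forms in a deterministic control problem, which we introduce below. For the lower bound, we project a general rule onto Wiener integrals. This yields a response that also depends on the time of the move, and the rank argument is applied to it.

Replace $H$ by $(\gamma\Sigma)^{1/2}H$ and $\e$ by $\e/R$, and transform the other quantities accordingly. This preserves Definition~\ref{dfn:rule}, condition \eqref{eq:kappa} and the rule \eqref{eq:track}. From now on, we may therefore assume
\[
\gamma\Sigma=I,\qquad R=1,\qquad B:=2C\le\kappa I .
\]

\subsection{The Deterministic Problem}
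For $h\in H^1$, let $z=z[h]$ solve $\dot z+z=\dot h$ with $z(0)=0$, and set
\[
\cE(h):=\|h\|^2+\|\dot h\|_\Lambda^2+\|z[h]\|_B^2 .
\]
Minimizing $\cE$ is a stabilizable linear-quadratic problem with state $\xi=(h,z)$, control $v=\dot h$ and positive definite costs. By the standard theory \citep[Chapter 3]{AM}, there are matrices $\mathbb A>0$, $K_h$ and $K_z$ such that
\begin{equation}\label{eq:riccati}
|h|^2+|z|_B^2+|v|_\Lambda^2+2\,\xi^\top\mathbb A\binom{v}{v-z}=|v+K_hh+K_zz|_\Lambda^2\quad\text{for all }h,z,v\in\R^n,
\end{equation}
and the feedback $v=-K_hh-K_zz$ gives an exponentially stable system $\dot\xi=-N_*\xi$. Up to the change of variables $d=Cz$, this is the Riccati equation of \citet[Lemma 3.2]{EM}. Let $A$ be the $(h,h)$-block of $\mathbb A$, which is their $A_2$. Taking $z=v=0$ in \eqref{eq:riccati}, and integrating \eqref{eq:riccati} along a path, we obtain
\begin{equation}\label{eq:square}
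K_h^\top\Lambda K_h=I,\qquad \cE(h)=|h(0)|_A^2+\|\dot h+K_hh+K_zz[h]\|_\Lambda^2 .
\end{equation}
In particular, $|x|_A^2=\min\{\cE(h):h(0)=x\}$.

A \emph{response of order $m$} is a function $\bh(t)=Pe^{-tN}J\in\R^{n\times n}$ with $\bh(0)=I$, where $N$ is a square matrix of size at most $n+m$ whose eigenvalues have positive real parts. Its \emph{loss matrix} is the symmetric matrix $L$ with $|x|_L^2=\cE(\bh x)$. As $PJ=I$, a change of basis gives $P=J^\top=(I,0)$. The response then defines a linear rule with $m$ auxiliary states,
\begin{equation}\label{eq:resprule}
\dot\zeta_t=-\e^{-1}N(\zeta_t-J\cM_t).
\end{equation}

For any admissible strategy, set $X=H-\cM$ and $U=(\e C)^{-1}D$, so that $\dot U=\dot H-U/\e$. Define
\[
\cQ^\e(\dot H):=\frac12\,\E\int_0^\infty e^{-\rho t}\big(|X_t|^2+\e^2|\dot H_t|_\Lambda^2+|U_t|_B^2\big)dt .
\]

\begin{lem}\label{lem:reduction}
Suppose that Assumption~\ref{asm} holds.
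\begin{enumerate}
\item[(i)] There is a constant $c$, depending only on the market, such that $|V^0-\cJ^\e-\cQ^\e|\le c(\e^{1/2}\cQ^\e+\e^{3/2})$ for all $\e\le1$ and all admissible strategies.
\item[(ii)] The rule \eqref{eq:resprule} is admissible and satisfies $V^0-\cJ^\e=\frac\e2\Tr(\bar cL)+o(\e)$.
\item[(iii)] We have $V^0-V^\e=\frac\e2\Tr(\bar cA)+o(\e)$.
\end{enumerate}
\end{lem}

Part (iii) is the expansion of \citet[Theorem 3.6]{EM} for our initial data. Since our assumptions differ from theirs, Appendix~\ref{sec:app} proves all three parts.

\subsection{Elementary Estimates}
Set $T:=(\Lambda+B)^{1/2}$ and $f(\lambda):=\sqrt{1+\lambda^2}-1$.

\begin{lem}\label{lem:elem}
Let $h\in H^1$, $x=h(0)$, $z=z[h]$ and $Q\ge0$. Then
\begin{equation}\label{eq:contr}
\|z\|_Q^2+\|\dot z\|_Q^2=\|\dot h\|_Q^2,\qquad \|z+e^{-t}x\|_Q\le\|h\|_Q .
\end{equation}
For every $a\ge1$, we have the pointwise identity
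\begin{equation}\label{eq:calib}
|h|_Q^2+(a^2-1)|z|_Q^2=|h+(a-1)z|_Q^2-(a-1)\frac{d}{dt}|h-z|_Q^2 .
\end{equation}
Finally,
\begin{equation}\label{eq:sandwich}
|x|^2_{f(T)}\le|x|_A^2\le\cE\big(e^{-tT^{-1}}x\big)\le|x|_T^2 .
\end{equation}
\end{lem}

\begin{proof}
If $g(0)=0$, then $\|g+\dot g\|_Q^2=\|g\|_Q^2+\|\dot g\|_Q^2$. Apply this to $g=z$, and to $g=h-z-e^{-t}x$, for which $\dot g=z+e^{-t}x$. This gives \eqref{eq:contr}. Identity \eqref{eq:calib} follows by expanding, since $\frac d{dt}(h-z)=z$.

By \eqref{eq:contr}, $\|h\|^2+\|Tz\|^2\le\cE(h)\le\|h\|^2+\|T\dot h\|^2$. Work in an orthonormal eigenbasis of $T$, with eigenvalues $\lambda_i$. Integrating \eqref{eq:calib} in coordinate $i$ with $a^2=1+\lambda_i^2$ shows that the left side is at least $|x|^2_{f(T)}$. For $h=e^{-tT^{-1}}x$, the right side equals $|x|_T^2$.
\end{proof}

We also need a familiar property of tracking with temporary costs. Let $K=(\Lambda^{-1}\Gamma)^{1/2}$ for some $\Gamma>0$, so that $\Lambda K^2=K^\top\Lambda K=\Gamma$. Let $h=e^{-tK}x$ and $g=e^{-tK}x'$. Then, for every $\eta\in H^1$ with $\eta(0)=x$,
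\begin{equation}\label{eq:EL}
\langle\dot h,\dot g\rangle_\Lambda=\langle h,g\rangle_\Gamma,\qquad
\langle\eta,g\rangle_\Gamma+\langle\dot\eta,\dot g\rangle_\Lambda=2\langle h,g\rangle_\Gamma .
\end{equation}
Indeed, $\Lambda\ddot g=\Gamma g$, so the left side of the second identity equals $-x^\top\Lambda\dot g(0)$ for all such $\eta$. In particular, $h$ minimizes $\|\eta\|_\Gamma^2+\|\dot\eta\|_\Lambda^2$ among them.

\section{Proof of the Lower Bound}\label{sec:lower}

In this section, we work in the market of Example~\ref{ex} and write $r=n-1$ and $\varrho=\e\rho$.

\subsection{The Unrestricted Loss}

\begin{lem}\label{lem:opt}
We have $\rho\Tr(\bar cA)\le r(s-1+1/k)+\delta^2n(1+2\kappa)$.
\end{lem}

\begin{proof}
Since $\rho\bar c=\varsigma\varsigma^\top$, the left side is $\delta^2|w|_A^2+|F|_A^2$. Let $x$ be a column of $F$, and restrict $\cE$ to paths in the span of $x$. The scalar formula \eqref{eq:scalar} gives $|x|_A^2\le\sqrt{(1+|x|_\Lambda)^2+\kappa}-1\le s-1+1/k$.

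For $w$, use the path $h_i(t)=k^{i/2}e^{-k^it}$. It satisfies $\|h\|^2=\|\dot h\|_\Lambda^2=n/2$. As $|w|_B^2=\kappa$, the estimate \eqref{eq:contr} yields $\|z[h]\|_B\le\sqrt{\kappa n/2}+\sqrt{\kappa/2}$. Hence $|w|_A^2\le n+2\kappa n$.
\end{proof}

\subsection{The Response of a General Linear Rule}

\begin{lem}\label{lem:kernel}
For every linear rule with $m$ auxiliary states, there is a deterministic function $h(t,u)\in\R^{n\times n}$, $0<u\le t$, absolutely continuous in $t$ and with $h(u,u)=\varsigma$, that has the following properties.
\begin{enumerate}
\item[(i)] If $z$ solves $\partial_tz+z=\partial_th$ with $z(u,u)=0$, then
\[
\cN:=\int_0^\infty\!\!\int_u^\infty\varrho e^{-\varrho t}\big(|h|^2+|\partial_th|_\Lambda^2+|z|_B^2\big)dt\,du\le\frac{2\rho}{\e}\cQ^\e .
\]
\item[(ii)] Fix $\tau>0$. Let $\psi$ range over the bounded functions with compact support in $[0,\tau)$ and $\int\psi(b)\,db=\int b\,\psi(b)\,db=0$. Then the columns of the functions
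\[
[\tau,\infty)\ni t\mapsto\int\psi(b)\,h(t,\tau-b)\,db
\]
span a space of dimension at most $n+m$.
\end{enumerate}
\end{lem}

\begin{proof}
Replace each of $W,\zeta,X,U$ by its rescaled version, for example $W_t$ by $\e^{-1/2}W_{\e t}$. Then $X=H-\varsigma W$ and $\dot U+U=\dot H$, and
\[
\frac{2\rho}{\e}\cQ^\e=\E\int_0^\infty\varrho e^{-\varrho t}\big(|X_t|^2+|\dot H_t|_\Lambda^2+|U_t|_B^2\big)dt .
\]
The process $\zeta$ still solves an equation of the form \eqref{eq:rule}, with a forcing term that is a function of $t$ and $Y_{\e t}$.

For a square-integrable random vector $\Xi$, let $\int\cK[\Xi](u)\,dW_u$ be its orthogonal projection onto the Wiener integrals with respect to $W$. Bessel's inequality gives $\E|\Xi|_Q^2\ge\int|\cK[\Xi](u)|_Q^2du$ for $Q\ge0$.

The vector $Y_{\e t}$ is centered and jointly Gaussian with $W$. Its kernel $\cK[Y_{\e t}](u)$ is affine in $u$ on $[0,t]$ and vanishes for $u>t$. Conditional expectations of Wiener integrals given $Y_{\e t}$ are linear in $Y_{\e t}$. So if $\Xi$ is a function of $Y_{\e t}$, then
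\[
\cK[\Xi]=\E[\Xi Y_{\e t}^\top]\,\mathrm{Cov}(Y_{\e t})^{-1}\,\cK[Y_{\e t}] .
\]
The forcing term therefore has a kernel $(\beta_0(t)+u\beta_1(t))1_{\{u\le t\}}$. By Bessel's inequality, $\beta_0$ and $\beta_1$ are locally square integrable on $(0,\infty)$.

Let $\Phi$ be the transition matrix of the homogeneous equation. By variation of constants, $\zeta_t$ has the kernel
\[
\zeta(t,u)=\int_u^t\Phi(t,v)\big(\beta_0(v)+u\beta_1(v)\big)dv,\qquad 0<u\le t .
\]
Set $h(t,u)=\varsigma-(I,0)\zeta(t,u)$. The kernels of $X_t$, $\dot H_t$ and $U_t$ are $-h$, $-\partial_th$ and $-z$, which proves (i). For $u\le\tau\le t$, the function $h(t,u)$ is the sum of $-(I,0)\Phi(t,\tau)\zeta(\tau,u)$ and a term that is affine in $u$. Integration against $\psi$ removes the affine term. The functions in (ii) thus lie in the span of the $n+m$ columns of $(I,0)\Phi(\cdot,\tau)$.
\end{proof}

\subsection{Counting States across Time Scales}

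\begin{prop}\label{prop:rank}
Fix $n$, $m\le n-2$, $\kappa$ and $\delta$. Let $k\to\infty$ along a sequence. For each $k$, take any $\e$ with $\varrho\le k^{-2}$ and any linear rule with $m$ auxiliary states. Then
\[
\liminf_{k\to\infty}\cN\ge r(s-1)+\tfrac12(r-m)(s-1)^2=r(s-1)\,\Theta .
\]
\end{prop}

\begin{proof}
Passing to a subsequence, we may assume that $\cN$ is bounded. The constants $c$ below do not depend on $k$.

\emph{Step 1: Averages around a random time.} Let $\tau$ be $2k$ plus an exponential random variable with rate $\varrho$, and write $\mathbf E$ for the expectation over $\tau$. For every $b\in[0,2k]$,
\begin{equation}\label{eq:density}
\text{the density of $\tau-b$ at $u$ is at most }e^{2/k}\varrho e^{-\varrho u}.
\end{equation}
Let $\chi_p$ be the uniform density on $[0,p]$, and put
\[
[\phi,\psi]:=\iint\phi(a)\,h(\tau+a,\tau-b)\,\psi(b)\,da\,db .
\]
Suppose that $\phi$ is $e^{-a}$ or $\chi_p$ with $p\le1$, and that $\psi=\chi_q$ with $q\le2k$. By Jensen's inequality and \eqref{eq:density},
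\begin{align}
\mathbf E\big|[\phi,\psi]\big|^2
&\le\iint|h(t,u)|^2\,\mathbf E\big[\phi(t-\tau)\psi(\tau-u)\big]dt\,du\notag\\
&\le e^{2/k}\cN\,\big\|(e^{\varrho\,\cdot}\phi)*\psi\big\|_\infty
\le c\min\{\|\phi\|_\infty,\|\psi\|_\infty\}.\label{eq:avg}
\end{align}

\emph{Step 2: A matrix of low rank.} For $0\le i\le n$, set $p_i=k^{-i-1/4}$ and
\[
\psi_i=\chi_{p_i}-(2-p_i/k)\chi_k+(1-p_i/k)\chi_{2k}.
\]
Then $\int\psi_i=\int b\,\psi_i(b)\,db=0$. With the standard basis $e_1,\dots,e_n$ of $\R^n$, define
\begin{align*}
\phi_0(a)&=e^{-a},& O_0&=F^\top,& J_0&=(e_2,\dots,e_n),\\
\phi_i&=\chi_{p_i},& O_i&=e_i^\top,& J_i&=e_1\qquad(1\le i\le n).
\end{align*}
Let $\mathbf M$ be the square matrix of size $r+n$ with blocks
\[
\mathbf M_{ij}=k^{-(i+j)/4}\,O_i\,[\phi_i,\psi_j]\,J_j,\qquad 0\le i,j\le n .
\]
Its columns are the images of functions from Lemma~\ref{lem:kernel}(ii) under one linear map. Hence
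\begin{equation}\label{eq:rank}
\operatorname{rank}\mathbf M\le n+m .
\end{equation}

\emph{Step 3: The matrix is almost block diagonal.} Set $g=F^\top hJ_0$, so that $g(u,u)=I_r$. Define
\[
\hat g(u)=\int_u^\infty e^{-(t-u)}g(t,u)\,dt,\qquad G=\int\chi_{p_0}(b)\,\hat g(\tau-b)\,db .
\]
We claim that
\begin{equation}\label{eq:block}
\mathbf E\big|\mathbf M-\diag(G,\delta I_n)\big|^2\le ck^{-1/4}.
\end{equation}
By \eqref{eq:avg}, replacing $\psi_j$ by $\chi_{p_j}$ causes a mean-square error of at most $c/k$ in each block. We make this replacement. For $i\ne j$, the mean square of the block is then at most $ck^{-(i+j)/2}k^{\min(i,j)+1/4}\le ck^{-1/4}$, again by \eqref{eq:avg}.

For $i=j\ge1$, the entry is an average of $\eta=k^{-i/2}e_i^\top he_1$ over points with $t-u\le2p_i$. We have $\eta(u,u)=\delta$ and $|\partial_t\eta|^2\le k^i|\partial_th|_\Lambda^2$. At these points, the Cauchy--Schwarz inequality gives
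\[
|\eta(t,u)-\delta|^2\le2k^{-1/4}\int_u^{u+2p_i}|\partial_th(v,u)|_\Lambda^2\,dv .
\]
For $i=j=0$ and $u=\tau-b$ with $b\le p_0$, we have
\[
\int_\tau^\infty e^{-(t-\tau)}g(t,u)\,dt-\hat g(u)=(e^b-1)\hat g(u)-e^b\int_u^\tau e^{-(t-u)}g(t,u)\,dt .
\]
The squared norm of this difference is at most $cp_0\int_u^\infty e^{-\varrho(t-u)}|g(t,u)|^2dt$. In both cases, averaging with \eqref{eq:density} bounds the mean-square error by $ck^{-1/4}$. This proves \eqref{eq:block}.

\emph{Step 4: Small singular values.} Let $0<\delta'<\min\{\delta,(s-1)/(s+1)\}$. By \eqref{eq:block}, we have $|\mathbf M-\diag(G,\delta I_n)|\le\delta'$ with probability tending to one. On this event, \eqref{eq:rank} implies that $\diag(G,\delta I_n)$ has at least $r-m$ singular values not exceeding $\delta'$. As $\delta'<\delta$, they belong to $G$. Evaluating on the corresponding right singular vectors, we get
\[
|(s+1)G-(s-1)I_r|^2\ge(r-m)\big(s-1-(s+1)\delta'\big)^2 .
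\]
Now use Jensen's inequality and \eqref{eq:density}, and let $\delta'\to0$. This gives
\begin{equation}\label{eq:defect}
\liminf_{k\to\infty}\int_0^\infty\varrho e^{-\varrho u}\,|(s+1)\hat g(u)-(s-1)I_r|^2du\ge(r-m)(s-1)^2 .
\end{equation}

\emph{Step 5: Conclusion.} Set $z_g=F^\top zJ_0$ and $y=g+(s-1)z_g$. Since $B\ge\kappa FF^\top$, the integrand in $\cN$ dominates $\varrho e^{-\varrho t}(|g|^2+\kappa|z_g|^2)$. For almost every $u$, identity \eqref{eq:calib} with $a=s$ and an integration by parts give
\begin{multline}\label{eq:energy}
\int_u^\infty e^{-\varrho(t-u)}\big(|g|^2+\kappa|z_g|^2\big)dt\\
=r(s-1)+\int_u^\infty e^{-\varrho(t-u)}\big(|y|^2-(s-1)\varrho\,|g-z_g|^2\big)dt .
\end{multline}
The equation for $z_g$ shows that $\int_u^\infty e^{-(t-u)}z_g\,dt=\frac12(\hat g(u)-I_r)$. By the Cauchy--Schwarz inequality,
\begin{align*}
\int_u^\infty e^{-\varrho(t-u)}|y|^2dt&\ge(2-\varrho)\Big|\int_u^\infty e^{-(t-u)}y\,dt\Big|^2\\
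&=\frac{2-\varrho}{4}\,|(s+1)\hat g(u)-(s-1)I_r|^2 .
\end{align*}
Integrate \eqref{eq:energy} against $\varrho e^{-\varrho u}du$. The negative term contributes at most $c\varrho\cN\to0$, and \eqref{eq:defect} yields the assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\delta>0$ and $\Theta''<\Theta$. By Proposition~\ref{prop:rank}, the following holds for all large $k$: whenever $\e\rho\le k^{-2}$, every linear rule with $m$ auxiliary states has $\cN\ge r(s-1)\Theta''$. Fix such a $k$ and let $\e\to0$. For $\Theta''>0$, Lemmas~\ref{lem:kernel}(i), \ref{lem:reduction} and~\ref{lem:opt} give
\[
\liminf_{\e\to0}\frac{V^0-V^\e_m}{V^0-V^\e}\ge\frac{r(s-1)\,\Theta''}{r(s-1+1/k)+\delta^2n(1+2\kappa)} .
\]
If $\Theta''>\Theta'$, the right side exceeds $\Theta'$ for small $\delta$ and large $k$.
\end{proof}

\section{Construction of the Trading Rules}\label{sec:upper}

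By Lemma~\ref{lem:reduction}, a response with loss matrix $L$ achieves the ratio $\Tr(\bar cL)/\Tr(\bar cA)$. It remains to compare $L$ with $A$.

\subsection{No Auxiliary State}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(i)]
The matrices $Q_1=B/\kappa$ and $Q_0=I-Q_1$ are positive semidefinite. The rule \eqref{eq:track} has the response $e^{-tK}$, where
\[
K=(\Lambda^{-1}\Gamma)^{1/2},\qquad\Gamma=I+\frac B{1+s}=Q_0+sQ_1 .
\]
Fix $x\in\R^n$ and let $h=e^{-tK}x$. We show that $\cE(h)\le\frac{1+s}2\cE(\eta)$ for every $\eta\in H^1$ with $\eta(0)=x$.

Set $q=(I+K)^{-1}h$ and $g=q-s\dot q$, and note that $h=q-\dot q$. With $q_0=q(0)$, define
\[
\omega=|x|_B^2-2x^\top Bq_0,\qquad a_j=\|q\|_{Q_j}^2+\tfrac12|q_0|_{Q_j}^2,\qquad b_j=\|\dot q\|_{Q_j}^2+\tfrac12|q_0|_{Q_j}^2 ,
\]
for $j=0,1$. Since $-2\langle q,\dot q\rangle_{Q_j}=|q_0|_{Q_j}^2$ and $2s\le1+s^2$, we have
\begin{equation}\label{eq:ab}
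\|h\|_{Q_j}^2=a_j+b_j,\qquad\langle h,g\rangle_{Q_j}=a_j+sb_j,\qquad\|g\|_{Q_j}^2\le a_j+s^2b_j .
\end{equation}

\emph{Step 1: The cost of the rule.} For $z=z[h]$, we have $\dot z+z=\dot q-\ddot q$. Hence $\frac d{dt}|z+\dot q|_B^2=2|\dot q|_B^2-2|z|_B^2$. Integrating and using $\dot q(0)=q_0-x$, we find
\[
\|z\|_B^2=\|\dot q\|_B^2+\tfrac12|x-q_0|_B^2=\frac\omega2+\kappa b_1 .
\]
By \eqref{eq:EL}, $\|\dot h\|_\Lambda=\|h\|_\Gamma$. With $\kappa=s^2-1$, this gives
\begin{equation}\label{eq:primal}
\cE(h)=\frac\omega2+2a_0+2b_0+(1+s)a_1+s(1+s)b_1 .
\end{equation}

\emph{Step 2: A lower bound for any path.} Let $y=\eta+(s-1)z[\eta]$. Identity \eqref{eq:calib} with $Q=Q_1$ and $a=s$ gives
\begin{equation}\label{eq:split}
\cE(\eta)=\frac{|x|_B^2}{1+s}+\|\eta\|_{Q_0}^2+\|y\|_{Q_1}^2+\|\dot\eta\|_\Lambda^2 .
\end{equation}
We have $y(0)=x$ and $\dot y+y=s\dot\eta+\eta$. Two integrations by parts therefore yield
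\[
\langle y,h\rangle_{Q_1}=\langle\dot y+y,q\rangle_{Q_1}+x^\top Q_1q_0=\langle\eta,g\rangle_{Q_1}-(s-1)x^\top Q_1q_0 .
\]
Apply $\|\varphi\|^2\ge2\langle\varphi,\varphi'\rangle-\|\varphi'\|^2$ to the last three terms of \eqref{eq:split}, with $\varphi'=g/s$, $h$ and $\dot g/s$, respectively. The terms involving $\eta$ add up to $\frac2s(\langle\eta,g\rangle_\Gamma+\langle\dot\eta,\dot g\rangle_\Lambda)$, which equals $\frac4s\langle h,g\rangle_\Gamma$ by \eqref{eq:EL}. Using also $\|\dot g\|_\Lambda=\|g\|_\Gamma$ and \eqref{eq:ab}, we obtain
\begin{align}
\cE(\eta)&\ge\frac\omega{1+s}+\frac4s\langle h,g\rangle_\Gamma-\frac{\|g\|_{Q_0}^2+\|g\|_\Gamma^2}{s^2}-\|h\|_{Q_1}^2\notag\\
&\ge\frac\omega{1+s}+\frac{4s-2}{s^2}\,a_0+2b_0+\Big(3-\frac1s\Big)a_1+(3s-1)b_1 .\label{eq:dual}
\end{align}

\emph{Step 3: Comparison.} Multiply \eqref{eq:dual} by $(1+s)/2$ and subtract \eqref{eq:primal}. The term $\omega$, whose sign is unknown, cancels. What remains is
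\[
\frac{1+s}2\,\cE(\eta)-\cE(h)\ge(s-1)\Big(\frac{a_0}{s^2}+b_0+\frac{1+s}{2s}\,a_1+\frac{1+s}2\,b_1\Big)\ge0 .
\]
Hence $L\le\frac{1+s}2A$.
\end{proof}

\subsection{An Intermediate Number of States}

We use the auxiliary states to trade $m$ expensive directions slowly. Everything else is left to a faster tracking rule, which has the following properties.

\begin{lem}\label{lem:fast}
Let $\Gamma=I+B/9$ and $K=(\Lambda^{-1}\Gamma)^{1/2}$. The loss matrix $L_0$ of $e^{-tK}$ satisfies
\[
L_0\le\frac{s+2}2\big(f(T)+3I\big)\qquad\text{and}\qquad|x|_{L_0}\le3\big(|x|_A+|Tx|\big),\quad x\in\R^n .
\]
\end{lem}

\begin{proof}
Let $h=e^{-tK}x$. By \eqref{eq:EL}, $\cE(h)\le2\|h\|_\Gamma^2+9\|z[h]\|_\Gamma^2$. Choose coordinates in which the quadratic forms $\Gamma$ and $\Lambda$ become $I$ and $\diag(l_i^2)$. Then $h_i=x_ie^{-t/l_i}$, and
\[
\cE(h)\le\sum_i\Big(l_i+\frac9{2(1+l_i)}\Big)x_i^2\le\frac32\sum_i\sqrt{l_i^2+9}\;x_i^2=:\frac32|x|_\Pi^2 .
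\]
For the second inequality, note that the bracket is at most $9/2$ if $l_i\le7/2$, and at most $l_i+1\le3l_i/2$ otherwise.

In the original coordinates, $\Pi\Gamma^{-1}\Pi=\Lambda+9\Gamma=T^2+9I$. Hence $\Pi^2\le(1+\kappa/9)(T^2+9I)$. The square root is operator monotone, so $L_0\le\frac12\sqrt{\kappa+9}\,(T^2+9I)^{1/2}$. The first claim follows because $\sqrt{a+9}\le\sqrt{a+1}+2$ for $a\ge0$.

For the second claim, put $\cF(\eta)=\|\eta\|_\Gamma^2+\|\dot\eta\|_\Lambda^2$. By \eqref{eq:contr}, \eqref{eq:EL} and $I+B\le9\Gamma$,
\[
|x|_{L_0}\le\big(\|h\|_{I+B}^2+\|\dot h\|_\Lambda^2\big)^{1/2}+\frac{|x|_B}{\sqrt2}\le\sqrt{5\cF(h)}+\frac{|Tx|}{\sqrt2}.
\]
Let $h^*$ minimize $\cE$ from $x$, and set $\eta=z[h^*]+e^{-t}x$. By \eqref{eq:contr},
\[
\|\eta\|\le\|h^*\|,\qquad\|\eta\|_B\le\|z[h^*]\|_B+\frac{|x|_B}{\sqrt2},\qquad\|\dot\eta\|_\Lambda\le\|\dot h^*\|_\Lambda+\frac{|x|_\Lambda}{\sqrt2}.
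\]
Since $h$ minimizes $\cF$ and $\Gamma\le I+B$, we get $\sqrt{\cF(h)}\le\sqrt{\cF(\eta)}\le|x|_A+|Tx|/\sqrt2$. This proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(ii)]
Set $\vartheta=\Theta^{1/3}\ge1$ and $\theta=1-m/(n-1)$. We use the elementary bounds
\begin{equation}\label{eq:f}
\lambda\le3f(\lambda)\quad\text{for }\lambda\ge1,\qquad\lambda^2\le3\vartheta f(\lambda)\quad\text{for }0\le\lambda\le\vartheta .
\end{equation}
Work in an orthonormal eigenbasis of $T$, with eigenvalues $\lambda_i$, and let $\cI_+=\{i:\lambda_i>\vartheta\}$. If $|\cI_+|=n$, then \eqref{eq:sandwich} and \eqref{eq:f} show that the response $e^{-tT^{-1}}$ has $L\le3A$, which suffices.

Now suppose that $|\cI_+|\le n-1$. Choose a subset $\cI\subseteq\cI_+$ of size $\min\{m,|\cI_+|\}$ uniformly at random, and write $\mathbf E$ for the average over $\cI$. Each $i\in\cI_+$ is omitted with probability at most $\theta$. If $\pi_\cI$ denotes the coordinate projection, then
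\[
\bh_\cI(t)=e^{-tK}(I-\pi_\cI)+e^{-tT^{-1}}\pi_\cI ,
\]
with $K$ from Lemma~\ref{lem:fast}, is a response of order $m$. Call its loss matrix $L_\cI$.

Let $|x|_A=1$, so that $|x|_{f(T)}\le1$. Write $x^+=\pi_{\cI_+}x$ and $x^-=x-x^+$. The triangle inequality for $\cE^{1/2}$ and \eqref{eq:sandwich} give
\[
|x|_{L_\cI}\le|x^+-\pi_\cI x|_{L_0}+|x^-|_{L_0}+|x^+|_T .
\]
By \eqref{eq:f}, we have $|x^+|_A\le|x^+|_T\le\sqrt3$ and $|Tx^-|\le\sqrt{3\vartheta}$. The second estimate of Lemma~\ref{lem:fast} thus yields
\[
|x^-|_{L_0}+|x^+|_T\le3\big(1+\sqrt3+\sqrt{3\vartheta}\big)+\sqrt3\le16\,\vartheta^{1/2}.
\]
For $i\in\cI_+$, we have $3\le9f(\lambda_i)/\vartheta$. Moreover, $\theta(s+2)/2\le\Theta+1/2$. The first estimate of Lemma~\ref{lem:fast} therefore gives
\begin{align*}
\mathbf E|x^+-\pi_\cI x|_{L_0}^2&\le\frac{\theta(s+2)}2\sum_{i\in\cI_+}\big(f(\lambda_i)+3\big)x_i^2\\
&\le\Big(\vartheta^3+\frac12\Big)\Big(1+\frac9\vartheta\Big)\le\big(\vartheta^{3/2}+5\,\vartheta^{1/2}\big)^2 .
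\end{align*}
By Minkowski's inequality, $\mathbf EL_\cI\le\vartheta^3(1+21/\vartheta)^2A$. Hence some $\cI$ satisfies $\Tr(\bar cL_\cI)\le\Theta(1+21\,\Theta^{-1/3})^2\Tr(\bar cA)$.
\end{proof}

\subsection{Removing a Single State}

If all directions are expensive, slow tracking is already close to optimal. Otherwise, the optimal system has a decay rate comparable to the resilience. We remove this mode by a pole--zero cancellation, whose cost can be computed exactly.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(iii)]
Let $\lambda$ be the smallest eigenvalue of $T$. The function $\lambda/f(\lambda)=(1+\sqrt{1+\lambda^2})/\lambda$ is decreasing. If $\lambda\ge2$, then \eqref{eq:sandwich} shows that the response $e^{-tT^{-1}}$ has $L\le\frac{1+\sqrt5}2A$. From now on, let $\lambda<2$.

\emph{Step 1: Two facts about the spectrum of $N_*$.} For $a\in(0,1)$, consider the smallest eigenvalue of $a^2\Lambda+\frac{a^2}{1-a^2}B$. It is at most $a^2\lambda^2/(1-a^2)$, and it tends to infinity as $a\to1$. It therefore equals one for some $a\in[(1+\lambda^2)^{-1/2},1)$. Let $v$ be a corresponding eigenvector, and consider the path
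\[
h=e^{-at}v,\qquad z=-\frac a{1-a}e^{-at}v,
\]
which satisfies $\dot z+z=\dot h$. Perturb it by $(\eta,z[\eta])$, where $\eta\in H^1$ and $\eta(0)=0$. The first variation of $\|h\|^2+\|\dot h\|_\Lambda^2+\|z\|_B^2$ is
\[
2v^\top\Big(I-a^2\Lambda-\frac{a^2}{1-a^2}B\Big)\int_0^\infty e^{-at}\eta(t)\,dt=0 .
\]
By convexity, the path is optimal for its initial state. By \eqref{eq:riccati}, it solves $\dot\xi=-N_*\xi$. So $a$ is an eigenvalue of $N_*$.

On the other hand, $1$ is not an eigenvalue. If $e^{-t}(h_0,z_0)$ is an optimal path, then $\dot h=\dot z+z=0$, so that $h_0=0$. The first variation is then $z_0^\top B\int_0^\infty e^{-t}\eta\,dt$, which vanishes for all $\eta$ only if $z_0=0$.

\emph{Step 2: The reduced response.} Let $P_1=(I,0)$, $P_2=(0,I)$ and $J=P_1^\top$. The optimal response is $\bh=P_1e^{-tN_*}J$, with $\bz=P_2e^{-tN_*}J=z[\bh]$. The relation $\dot z+z=\dot h$ holds along all solutions of $\dot\xi=-N_*\xi$, so $P_2=P_1N_*(N_*-I)^{-1}$.

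Choose $\ell\ne0$ with $\ell^\top N_*=a\ell^\top$, and a unit vector $\nu$ such that $J^\top\ell$ is a multiple of $\nu$. Set $\alpha=1/a-1\in(0,f(\lambda)]$ and
\[
\bh_1:=\bh+\alpha\,\bz\,\nu\nu^\top=P_1e^{-tN_*}J_1,\qquad J_1=J+\alpha N_*(N_*-I)^{-1}J\nu\nu^\top .
\]
Then $\bh_1(0)=I$. Since $\alpha a/(a-1)=-1$, we have $\ell^\top J_1=\ell^\top J(I-\nu\nu^\top)=0$. The range of $J_1$ thus lies in $\ell^\perp$, which is invariant under $N_*$ and has dimension $2n-1$. Hence $\bh_1$ is a response of order $n-1$.

\emph{Step 3: Its cost.} Let $\eta=\bz\nu$ and $\Delta=\dot\eta+K_h\eta+K_zz[\eta]$. As $\dot\eta+\eta=\dot\bh\nu$, we have
\[
\dot\Delta+\Delta=\frac d{dt}\big(\dot\bh+K_h\bh+K_z\bz\big)\nu=0,\qquad\Delta(0)=\dot\bh(0)\nu=-K_h\nu .
\]
So $\Delta=-e^{-t}K_h\nu$, and \eqref{eq:square} gives
\[
\cE(\bh_1x)=|x|_A^2+\alpha^2(\nu^\top x)^2\|\Delta\|_\Lambda^2=|x|_A^2+\frac{\alpha^2}2(\nu^\top x)^2 .
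\]
Finally, $A\ge f(\lambda)I\ge\alpha I$ by \eqref{eq:sandwich}. Therefore $L\le(1+\alpha/2)A\le(1+f(2)/2)A=\frac{1+\sqrt5}2A$.
\end{proof}

\appendix
\section{Additional Proofs}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Let $L^2_\rho$ be the space of processes that are square integrable for $e^{-\rho t}dt\,d\mathbb P$. Assumption~\ref{asm}, admissibility and Young's convolution inequality show that $\cM$, $H$, $U$ and $\dot U$ belong to $L^2_\rho$.

(i) We integrate by parts as in \citet[Lemma A.2]{EM}, using $D=\e BU/2$ and $\dot H=\dot U+U/\e$. The boundary terms vanish, and we obtain
\[
V^0-\cJ^\e=\cQ^\e+\e\rho\,\E\int_0^\infty e^{-\rho t}\Big(\frac14|U_t|_B^2-\frac12(X_t+\cM_t)^\top BU_t\Big)dt .
\]
The absolute value of the last term is at most $c\e(\cQ^\e+\sqrt{\cQ^\e})$. The claim follows from $\e\sqrt{\cQ^\e}\le\e^{1/2}\cQ^\e+\e^{3/2}$.

(ii) Under \eqref{eq:resprule}, each of $X_t$, $\e\dot H_t$ and $U_t$ has the form $-\int_0^tg((t-u)/\e)\,d\cM_u$, with $g=\bh$, $\dot\bh$ and $z[\bh]$, respectively. These functions decay exponentially. By Young's inequality, the drift of $\cM$ contributes a process of norm $O(\e)$ in $L^2_\rho$. By It\^o's isometry and Fubini's theorem, the discounted expectation of $|\cdot|_Q^2$ for the martingale part is
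\[
\e\int_0^\infty e^{-\e\rho v}\Tr\big(\bar c\,g(v)^\top Qg(v)\big)dv .
\]
The rule is therefore admissible, and $\cQ^\e=\frac\e2\Tr(\bar cL)+o(\e)$ by dominated convergence. Now apply (i).

(iii) The upper bound is (ii) for the optimal response, whose loss matrix is $A$. For the lower bound, take any admissible strategy and set $\xi=(X,U)$ and $v=\e\dot H$. Then $\xi_0=0$ and $d\xi=\e^{-1}(v,v-U)\,dt-(d\cM,0)$.

Apply It\^o's formula to $\e e^{-\rho t}\xi_t^\top\mathbb A\xi_t$. The stochastic integral is a martingale by the Burkholder--Davis--Gundy inequality, since the supremum of $|\xi|$ on bounded intervals is square integrable. As $\xi\in L^2_\rho$, the expected terminal term vanishes along a sequence of horizons tending to infinity. The right side of \eqref{eq:riccati} is nonnegative, so we obtain
\[
2\cQ^\e\ge\e\Tr(\bar cA)-c\e\big(\cQ^\e+\sqrt{\cQ^\e}\big).
\]
Here, the error term collects the contributions of discounting and of $b^\cM$. It follows that $\cQ^\e\ge\frac\e2\Tr(\bar cA)-O(\e^{3/2})$, uniformly over admissible strategies. Together with (i), this completes the proof.
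\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:1d}]
In the normalization of Section~\ref{sec:outline}, put $l=\sqrt\Lambda$. Then \eqref{eq:scalar} reads $B=(1+A)^2-(1+l)^2$, so that $0<l<A$. For the speed $1/x$, direct integration gives
\[
L=\frac x2+\frac{l^2}{2x}+\frac B{2(1+x)}=A+\frac{(A-x)^2}{2(1+x)}+\frac{(l-x)^2}{2x(1+x)} .
\]
If $x=A/2$, both squares are at most $x^2$, and hence $L\le A+x/2=5A/4$.

Conversely, let $B=16/9$. For every $x>0$,
\[
L\ge\frac{1+x}2+\frac8{9(1+x)}-\frac12\ge\frac56 ,
\]
whereas $A\to2/3$ as $l\to0$. So the constant $5/4$ cannot be lowered.
\end{proof}

\end{document}
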